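\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\tr}{tr}

\title{A Fixed Point Proof of the Topological Obstructions to Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

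\begin{document}
\maketitle

\begin{abstract}
In 2026, de Sa and Ames proved three Brockett-like necessary conditions for a compact safe set of nonzero Euler characteristic to admit a control barrier function (CBF) and a safe controller with continuous closed loop. Their proofs combine the Poincar\'e--Hopf theorem, a limiting argument, and a Morse-theoretic enlargement of the safe set. We prove all three conditions, under the same hypotheses, by applying the Lefschetz fixed point theorem to one explicit map. This map adds a gradient step toward the safe set to a step of fixed length along the perturbed closed loop. None of the three earlier ingredients is needed.
\end{abstract}

\section{Introduction}

A control barrier function (CBF) certifies that a set $\C=\{h\geq 0\}$ of safe states can be kept invariant by a suitable choice of inputs \cite{ames}. Before searching for such a certificate and a continuous controller that enforces it, one would like to know whether the topology of $\C$ already rules them out.

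The model for tests of this kind is Brockett's condition for the stabilization of a point \cite{brockett}. Kvalheim and Koditschek extended it to the stabilization and strict invariance of compact sets of nonzero Euler characteristic, assuming a uniquely integrable closed loop \cite{kk}. A variant allowing certain discontinuous feedback laws appears in \cite{jsj}. For compact CBF safe sets with $\chi(\C)\neq0$, de Sa and Ames removed the assumption of unique integrability and allowed non-strict barrier inequalities \cite[Thms.~3--5]{dsa}. Each of their three theorems says that, for a continuous safe closed loop $X$ and an admissible perturbation $Z$, the vector field $Y=X-Z$ vanishes in or near $\C$.

In \cite{kk,jsj,dsa}, the Euler characteristic enters through the Poincar\'e--Hopf theorem. That theorem calls for a domain of known Euler characteristic whose boundary the vector field crosses strictly, and a non-strict barrier inequality does not make $\C$ such a domain. Accordingly, \cite{dsa} uses a limiting argument to allow tangency. For the most demanding of the three results, \cite[Thm.~4]{dsa}, it also builds a larger domain from a normalized gradient flow and identifies it, by Morse theory, with a superlevel set of $h$. Can the zero be found without building such a domain?

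In this work, we show that it can. In $\R^n$, with $h$ scaled so that $\norm{\nabla h}>1$ on $\partial\C$, the whole argument concerns the map
\begin{equation}
x\mapsto x+\max\{-h(x),0\}\,\nabla h(x)+\delta\,\frac{Y(x)}{\norm{Y(x)}},\label{eq:intro}
\end{equation}
which is defined if $Y$ has no zeros. For $\delta=0$, it retracts a neighborhood of $\C$ onto $\C$. Its Lefschetz number is therefore $\chi(\C)$, and it has a fixed point for small $\delta>0$. At that point the two steps cancel, so the point is unsafe and $Y$ is directly opposed to $\nabla h$. The barrier inequality excludes this. We carry out this argument on an arbitrary smooth manifold and recover \cite[Thms.~3--5]{dsa} in full.

The tools are classical. Applying the Lefschetz theorem to a short step along a vector field is a textbook way to find zeros on a closed manifold. Combining such a step with a retraction is familiar from variational inequalities \cite{hs,robinson}. The closest results we know are those of Ben-El-Mechaiekh and Kryszewski \cite{bk} and of Hosseini and Pouryayevali \cite{hp}, who find zeros of fields satisfying a tangency condition on a compact neighborhood retract. Excluding opposite directions goes back to Poincar\'e and Bohl, and comparison with a gradient to the method of guiding functions \cite{kz}. Our contribution is the use of \eqref{eq:intro} for the CBF problem. Because its second step has fixed length, its fixed points lie in a compact set that misses $\C$ and does not depend on $Y$. This is what replaces the enlarged domain.

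Section II fixes notation and recalls the geometric background. Section III contains the fixed point argument. Section IV deduces the three necessary conditions, gives examples, and compares the proof with that of \cite{dsa}. Section V concludes.

\section{Preliminaries}

We keep the setting and notation of \cite{dsa}. Throughout, $\M$ is a smooth manifold without boundary, not necessarily compact or orientable. Neighborhoods are open.

\subsection{Differential Geometry}

We write $0_{T\M}$ for the zero section of $T\M$. Given a Riemannian metric, the gradient of $h$ is defined by $\langle\grad h|_p,v\rangle=dh_pv$ for $v\in T_p\M$. We need two standard facts.

\emph{(G1) Short steps.} The exponential map of a metric is smooth on a neighborhood $\Oc$ of $0_{T\M}$, and $t\mapsto\exp_p(tv)$ starts at $p$ with velocity $v$ \cite[Prop.~5.19]{leeR}. By the inverse function theorem, $(p,v)\mapsto(p,\exp_pv)$ is injective near each zero vector. We may thus shrink $\Oc$ so that, for $v\in\Oc\cap T_p\M$,
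\begin{equation}
\exp_p(v)=p\iff v=0.\label{eq:exp}
\end{equation}
In Euclidean space, $\exp_p(v)=p+v$.

\emph{(G2) Compact neighborhoods.} Each neighborhood $\V$ of a compact set $\C$ contains a compact, codimension-zero submanifold with boundary $\N$ such that $\C\subseteq\Int\N$. Indeed, take a smooth function $b$ that equals $1$ on $\C$ and has compact support in $\V$. By Sard's theorem it has a regular value $c\in(0,1)$, and $\N=\{b\geq c\}$ will do \cite[Prop.~5.47]{leeS}.

\subsection{Control Systems \& Control Barrier Functions}

A \emph{control system} $\Sigma=(\U,\M,F)$ consists of a set of inputs $\U$ and a map $F:\M\times\U\to T\M$ with $F(p,u)\in T_p\M$. A \emph{controller} is any map $\kappa:\M\to\U$. Its \emph{closed loop} is the vector field $X_p=F(p,\kappa(p))$. We write $\mathcal K^e_\infty$ for the set of increasing homeomorphisms $\alpha:\R\to\R$ with $\alpha(0)=0$.

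\begin{defn}
Let $h\in C^\infty(\M)$ have zero as a regular value, and put $\C=\{h\geq0\}$. We call $h$ a \emph{CBF} for $\Sigma$ if, for some $\alpha\in\mathcal K^e_\infty$ and all $p\in\C$,
\begin{equation}
\sup_{u\in\U}dh_pF(p,u)\geq-\alpha(h(p)).\label{eq:cbf}
\end{equation}
It is a \emph{CBF on $\D$} if \eqref{eq:cbf} extends to a neighborhood $\D$ of $\C$, and a \emph{strict CBF} if \eqref{eq:cbf} is strict on $\C$.
\end{defn}

A controller enforces \eqref{eq:cbf} at $p$ when its closed loop satisfies
\begin{equation}
dh_pX_p\geq-\alpha(h(p)).\label{eq:cl}
\end{equation}
Since \eqref{eq:cl} implies \eqref{eq:cbf}, we state the three theorems in terms of \eqref{eq:cl} alone, with $\alpha\in\mathcal K^e_\infty$ arbitrary. The hypotheses they share in \cite{dsa} are the following.

\begin{assum}\label{as}
The function $h\in C^\infty(\M)$ has zero as a regular value, $\C=\{h\geq0\}$ is compact, and $\chi(\C)\neq0$.
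\end{assum}

In particular, $\C$ is a compact manifold with boundary $\partial\C=\{h=0\}$, which may be empty.

\section{The Zeros of Vector Fields}

We now show that a vector field with no zeros near $\C$ must somewhere point directly away from safety.

\subsection{A Tool from Topology}

Let $\N$ be a compact manifold with boundary. Its rational homology is finite-dimensional, and the \emph{Lefschetz number} of a continuous map $f:\N\to\N$ is
\[
\Lambda(f)=\sum_k(-1)^k\tr\big(f_*:H_k(\N;\Q)\to H_k(\N;\Q)\big).
\]
Homotopic maps have the same Lefschetz number, and $\Lambda(\mathrm{id}_\N)=\chi(\N)$ \cite[Thms.~2.10, 2.44]{hatcher}.

\begin{theo}[Lefschetz {\cite[Thm.~2C.3, Cor.~A.9]{hatcher}}]\label{th:lef}
A continuous self-map $f$ of a compact manifold, with or without boundary, has a fixed point if $\Lambda(f)\neq0$.
\end{theo}

\subsection{Application to Safe Sets}

Suppose Assumption~\ref{as} holds, and fix a Riemannian metric on $\M$. Multiplying the metric by a constant $c>0$ divides $\norm{\grad h}^2$ by $c$. As $dh\neq0$ on the compact set $\partial\C$, we may therefore assume that $\norm{\grad h}>1$ on $\partial\C$. Define
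\[
h^-(p)=\max\{-h(p),0\},\qquad R_p=h^-(p)\,\grad h|_p.
\]
The vector field $R$ is continuous and vanishes on $\C$. One step along it returns nearby states to safety.

\begin{lem}\label{lem}
Under Assumption~\ref{as}, $R_p\in\Oc$ and $\exp_p(R_p)\in\C$ for all $p$ in some neighborhood $\V_0$ of $\C$.
\end{lem}
\begin{proof}
The claim is clear on $\Int\C$, so it suffices to prove it near each $q\in\partial\C$. Put $g(t,p)=h(\exp_p(t\grad h|_p))$. Then $\partial_tg(0,q)=\norm{\grad h|_q}^2>1$. By continuity, there is an $\epsilon>0$ such that $t\grad h|_p\in\Oc$ and $\partial_tg(t,p)>1$ for all $t\in[0,\epsilon]$ and all $p$ near $q$. For $p$ near $q$ we also have $h^-(p)\leq\epsilon$. Hence $R_p\in\Oc$ and
\[
h(\exp_pR_p)=g(h^-(p),p)\geq h(p)+h^-(p)\geq0.\qedhere
\]
\end{proof}

\begin{prop}\label{prop}
Under Assumption~\ref{as}, every neighborhood $\V$ of $\C$ contains a compact set $\Sc$, disjoint from $\C$, with the following property. Each continuous vector field $Y$ on $\V$ without zeros is a negative multiple of $\grad h$ at some point of $\Sc$.
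\end{prop}
\begin{proof}
By (G2), choose a compact manifold with boundary $\N\subseteq\V\cap\V_0$ with $\C\subseteq\Int\N$. By Lemma~\ref{lem}, the compact set $\{R_p:p\in\N\}$ lies in the open set $\Oc\cap\exp^{-1}(\Int\N)$. So there is a $\delta>0$ such that $R_p+v$ lies in this open set whenever $p\in\N$, $v\in T_p\M$, and $\norm v\leq\delta$. Define
\[
\Sc=\{p\in\N:\norm{R_p}=\delta\}.
\]
This set is compact, and it misses $\C$ because $R=0$ on $\C$.

Given $Y$, our choice of $\delta$ makes
\[
f_s(p)=\exp_p\Big(R_p+s\,\delta\,\frac{Y_p}{\norm{Y_p}}\Big),\qquad s\in[0,1],
\]
a homotopy of maps $\N\to\N$. By Lemma~\ref{lem}, $f_0=\iota\circ r$, where $r:\N\to\C$ and $\iota:\C\to\N$ is the inclusion. Since $R=0$ on $\C$, we have $r\circ\iota=\mathrm{id}_\C$. The identity $\tr(AB)=\tr(BA)$ now gives
\[
\Lambda(f_1)=\Lambda(\iota\circ r)=\Lambda(r\circ\iota)=\chi(\C)\neq0.
\]
By Theorem~\ref{th:lef}, $f_1$ has a fixed point $p$, and \eqref{eq:exp} yields
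\[
h^-(p)\grad h|_p=R_p=-\delta\,Y_p/\norm{Y_p}.
\]
Thus $p\in\Sc$, and $Y_p$ is a negative multiple of $\grad h|_p$.
\end{proof}

A suitable choice of $\V$ places the zero in $\C$ itself.

\begin{cor}\label{cor}
Under Assumption~\ref{as}, a continuous vector field $Y$ on $\M$ with $dh_pY_p\geq0$ on $\partial\C$ has a zero in $\C$.
\end{cor}
\begin{proof}
Suppose not. Let $\V$ be the open set of points $p$ at which $Y_p\neq0$ and at least one of the inequalities
\[
h(p)>0,\qquad dh_pY_p>-\norm{\grad h|_p}\,\norm{Y_p}
\]
holds. The first holds on $\Int\C$ and the second on $\partial\C$, so $\C\subseteq\V$. On $\V\setminus\C$ the second must hold, so $Y$ is nowhere a negative multiple of $\grad h$ there. This contradicts Proposition~\ref{prop}.
\end{proof}

\section{Topological Obstructions for CBFs}

We take the three cases in the order of \cite{dsa}. In each, we find a zero $p$ of $X-Z$. The input $u=\kappa(p)$ then solves
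\begin{equation}
F(p,u)=Z_p.\label{eq:goal}
\end{equation}
This last step is the one used in \cite{brockett,kk,dsa}.

\subsection{Non-strict CBF on the Safe Set}

\begin{theo}[{\cite[Thm.~3]{dsa}}]\label{th:C}
Let Assumption~\ref{as} hold, and let $\kappa$ be a controller whose closed loop $X$ is continuous and satisfies \eqref{eq:cl} on $\C$. If $Z$ is a continuous vector field on $\M$ with $dh_pZ_p\leq0$ on $\partial\C$, then \eqref{eq:goal} has a solution in $\C\times\U$.
\end{theo}
\begin{proof}
On $\partial\C$ we have $dh_pX_p\geq0\geq dh_pZ_p$. Apply Corollary~\ref{cor} to $X-Z$.
\end{proof}

\subsection{Non-strict CBF on a Neighborhood}

\begin{theo}[{\cite[Thm.~4]{dsa}}]\label{th:D}
Let Assumption~\ref{as} hold, and let $\kappa$ be a controller whose closed loop $X$ is continuous and satisfies \eqref{eq:cl} on a neighborhood $\D$ of $\C$. Then each neighborhood $\V$ of $\C$ admits a neighborhood $\W$ of $0_{T\M}$ such that \eqref{eq:goal} has a solution in $\V\times\U$ for every continuous vector field $Z$ on $\M$ with values in $\W$.
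\end{theo}
\begin{proof}
Apply Proposition~\ref{prop} to $\V\cap\D$ to obtain $\Sc$, and set
\begin{equation}
\W=T\M\setminus\{v_p:p\in\Sc,\ dh_pv_p\geq dh_pX_p\}.\label{eq:W}
\end{equation}
The set removed is closed, so $\W$ is open. On $\Sc\subseteq\D\setminus\C$ we have $dh_pX_p\geq-\alpha(h(p))>0$, so $\W$ contains $0_{T\M}$.

If $Z$ has values in $\W$, then $dh_p(X_p-Z_p)>0$ on $\Sc$. Thus $X-Z$ is not a negative multiple of $\grad h$ at any point of $\Sc$. By Proposition~\ref{prop}, it has a zero in $\V\cap\D$.
\end{proof}

\subsection{Strict CBF}

\begin{theo}[{\cite[Thm.~5]{dsa}}]\label{th:S}
Let Assumption~\ref{as} hold, and let $\kappa$ be a controller whose closed loop $X$ is continuous and satisfies \eqref{eq:cl} strictly on $\C$. Then there is a neighborhood $\W$ of $0_{T\M}$ such that \eqref{eq:goal} has a solution in $\C\times\U$ for every continuous vector field $Z$ on $\M$ with values in $\W$.
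\end{theo}
\begin{proof}
Define $\W$ by \eqref{eq:W} with $\partial\C$ in place of $\Sc$. It is a neighborhood of $0_{T\M}$ because $dh_pX_p>0$ on $\partial\C$. If $Z$ has values in $\W$, then Corollary~\ref{cor} applies to $X-Z$.
\end{proof}

For completeness, we include the control-affine case. Its derivation is the Artstein-type argument of \cite{artstein,dsa}.

\begin{cor}[{\cite[Cor.~1]{dsa}}]
Let $\U=\R^m$ and $F(p,u)=X_0|_p+\sum_{i=1}^mu^iX_i|_p$, with each $X_i$ continuous. If $h$ is a strict CBF satisfying Assumption~\ref{as}, then the conclusion of Theorem~\ref{th:S} holds.
\end{cor}
\begin{proof}
For each $q\in\C$, some input $u_q$ satisfies $dh_pF(p,u_q)>-\alpha(h(p))$ on a neighborhood $V_q$ of $q$. Take a partition of unity subordinate to the cover of $\M$ by $\M\setminus\C$ and the sets $V_q$, with $\psi_q$ supported in $V_q$. Since $F$ is affine in $u$, the smooth controller $\kappa=\sum_q\psi_qu_q$ satisfies \eqref{eq:cl} strictly on $\C$. Apply Theorem~\ref{th:S}.
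\end{proof}

\subsection{Examples}

The objects in Proposition~\ref{prop} can be written down explicitly.

\begin{example}
Let $h(x)=1-\norm x^2$ on $\R^n$. Outside the unit ball $\C$, we have $x+R_x=(3-2\norm x^2)x$. We may take $\N$ to be the closed ball of radius $6/5$ and $\delta=1/10$. Then $\Sc$ is the sphere whose radius $\rho>1$ solves $2\rho(\rho^2-1)=1/10$. Here Theorem~\ref{th:lef} reduces to Brouwer's fixed point theorem.
\end{example}

The next example shows why Theorem~\ref{th:D} needs more than a result about zeros in $\C$, such as Corollary~\ref{cor}.

\begin{example}
With the same $h$, let $F(x,u)=R_x$ for every input $u$. Then $dh_xX_x=4\norm x^2h^-(x)\geq-h(x)$ on $\R^n$, so Theorem~\ref{th:D} applies with $\alpha=\mathrm{id}$. Yet $X$ vanishes on $\C$. For a nonzero constant $Z$, however small, every solution of \eqref{eq:goal} has its state outside $\C$.
\end{example}

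\subsection{Comparison with the Original Proof}

\begin{table}[t]
\centering
\caption{Ingredients of the Two Proofs}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{1.6cm}|p{3.1cm}|p{2.5cm}|}
\hline
Task & Proof in \cite{dsa} & This proof\\
\hline\hline
Use $\chi(\C)\neq0$ & Poincar\'e--Hopf for continuous fields on manifolds with boundary & Lefschetz fixed point theorem\\
\hline
Allow tangency & Perturb, then extract a limit of zeros & Choose $\V$\\
\hline
Work outside $\C$ & Extend and integrate a normalized gradient; identify the flow-out with a superlevel set; transfer $\chi$ & One gradient step, on any small $\N$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} lists what each proof requires. Both quote one classical existence theorem. The one quoted here says nothing about vector fields or their behavior at a boundary. The passage from fixed points to zeros is proved in Section III, including the inward-pointing case for $\C$ that \cite{dsa} takes from Poincar\'e--Hopf. Our remaining inputs are (G1) and (G2).

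The main saving is the flow-out lemma \cite[Lem.~1]{dsa}. It must deliver a domain that has the Euler characteristic of $\C$ and along whose boundary $X$ points inward. Our $\N$ needs neither property. The Lefschetz number is computed on $\C$ whatever the topology of $\N$, and no condition is imposed on $X$ along $\partial\N$. Only the one-variable estimate of Lemma~\ref{lem} remains.

One could shorten the text of \cite{dsa} by quoting the enlargement from Morse theory \cite[Thm.~3.1]{milnor}, or by invoking the homotopy and excision properties of the index of a vector field. Either route keeps Poincar\'e--Hopf and moves the additional work into a second citation.

\section{Conclusion}

In this work, we reproved the three necessary conditions of de Sa and Ames for compact CBF safe sets with nonzero Euler characteristic and continuous closed loops. All three follow from Proposition~\ref{prop}, whose proof is a single application of the Lefschetz theorem to a perturbed retraction. Since the argument asks little of the safe set beyond this retraction, safe sets with corners, defined by several barrier functions, are a natural next case to study.

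\end{document}
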